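# The Quickest Flow Problem in Strongly Polynomial Expected Time $nm^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a network with $n$ nodes and $m$ arcs be given, with integer capacities and nonnegative integer transmission times. The quickest flow problem asks for the shortest time within which $v$ units can be sent from a single source to a single sink. Burkard, Dlaska and Klinz solved it in strongly polynomial time $O(m^2\log^3 n\,(m+n\log n))$, and Saho and Shigeno improved this bound to $O(nm^2\log^2 n)$.

We give a randomized strongly polynomial algorithm which always returns an exact quickest flow and needs $nm^{1+o(1)}$ operations in expectation. A deterministic version needs $O(n^2m\log^6 n)$ operations. Both rest on a reduction to $O(n\log^4 n)$ static problems whose transmission times are integers of absolute value $O(n)$.

## 1 Introduction

In evacuation, traffic and communication models, flow needs time to pass through an arc. Let $G=(N,A)$ be a directed graph with $n$ nodes and $m$ arcs. At most $c_{ij}$ units may enter the arc $(i,j)$ per time step, and they reach its head $\tau_{ij}$ steps later. Given a source $s$, a sink $s'$ and an amount $v$, the *quickest flow problem (QFP)* asks for the least $T=T(v)$ such that $v$ units can be sent from $s$ to $s'$ during the steps $0,1,\dots,T$, and for a dynamic flow which does so.

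Burkard, Dlaska and Klinz [5] obtained the strongly polynomial bound $O(m^2\log^3 n\,(m+n\log n))$ by applying Megiddo's parametric search [14] to Orlin's minimum cost flow algorithm [17]. Lin and Jaillet [13] showed that the search for the time horizon can be built into a cost scaling algorithm. Refining their approach, Saho and Shigeno [18] reached $O(nm^2\log^2 n)$. To our knowledge this is the best strongly polynomial bound so far; see the survey [20], and [11, 19] for networks with several terminals. Binary search with the minimum cost flow algorithms of [4, 7] takes almost linear time when all numbers are small, but its operation count grows with their encoding length.

We solve the *(QFP)* with an expected number of $nm^{1+o(1)}$ operations (Theorem 3). This gains a factor $m^{1-o(1)}$ over [18] at every density. The deterministic version needs $O(n^2m\log^6 n)$ operations and improves on [18] when $m$ grows faster than $n\log^4 n$. We count arithmetic operations, comparisons and operations on words of $O(\log m)$ bits. As in [5], the integer $T(v)$ is obtained by rounding a rational number at the end.

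Like [13, 18], we scale the transmission times, and we discard arcs of large reduced time in the manner of Tardos [22]. The usual analysis guarantees only one discarded arc per phase. We instead guess the optimal node potentials by taking medians over many disjoint forests. A wrong guess lets us discard so many arcs that $O(n\log n)$ phases suffice. The static subproblems have small transmission times but arbitrary capacities. We solve them by combining Orlin's contraction technique [17] with an interior point method in the style of [6, 7]. For the use of almost linear time solvers in strongly polynomial maximum flow algorithms, see [8].

Section 2 describes quickest flows by node potentials, and Section 3 studies how these react to perturbations. Section 4 contains the reduction and Section 5 the method for the subproblems. The two are combined in Section 6. Section 7 lists some open questions.

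## 2 Quickest Flows and Node Potentials

The capacities and $v$ are positive integers, and the transmission times are nonnegative integers. We may assume that no arc enters $s$ and that every node is reachable from $s$. Thus $n-1\le m\le n^2$. For a static flow $g$ from $s$ to $s'$ let $|g|$ be its value, and put

$$V(\theta):=\max_g\Big(\theta|g|-\sum_{e\in A}\tau_e g_e\Big). \tag{1}$$

By the theorem of Ford and Fulkerson [9], a maximum dynamic flow for the steps $0,\dots,T$ has value $V(T+1)$. The function $V$ is convex, nondecreasing, unbounded, and zero for $\theta\le0$. Hence exactly one number $\theta^*>0$ satisfies $V(\theta^*)=v$, and $T(v)=\lceil\theta^*\rceil-1$.

For $z\in\mathbb R^N$ and $e=(i,j)$ we write $\partial z_e:=z_j-z_i$ and $\|z\|:=\max_i z_i-\min_i z_i$.

**Definition 1:** For a *potential* $p\in\mathbb R^N$ let

$$\theta_p:=p_{s'}-p_s,\qquad \tau^p_e:=\tau_e-\partial p_e,\qquad D(p):=\sum_{e\in A}c_e\max\{0,-\tau^p_e\}.$$

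An arc is *tight* if its *reduced time* $\tau_e^p$ is zero. A static flow $g$ is *complementary* to $p$ if $g_e=0$ whenever $\tau^p_e>0$, and $g_e=c_e$ whenever $\tau^p_e<0$. □

Linear programming duality gives $V(\theta)=\min\{D(p):\theta_p=\theta\}$. We call the minimizers *optimal for $\theta$*. A potential $p$ is optimal for $\theta_p$ if and only if it has a complementary flow, and such a flow attains the maximum in (1). We shall often use the following immediate consequence.

**Sign rule:** Let $g$ be complementary to $p$. If every $\tau^q_e$ is zero or has the sign of $\tau^p_e$, then $g$ is complementary to $q$. Hence $q$ is optimal, and $V(\theta_q)=V(\theta_p)+(\theta_q-\theta_p)|g|$.

Let $\operatorname{dist}(p)$ be the minimum of $\|p-p^*\|$ over all $p^*$ which are optimal for $\theta^*$. Note that $|\theta_p-\theta^*|\le\operatorname{dist}(p)$.

**Lemma 1:** *In $O(nm\log n)$ time one can decide whether $\operatorname{dist}(p)=0$ and, if so, construct a quickest flow, represented by at most $m$ paths.*

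*Proof:* One maximum flow computation [21] finds an integral complementary flow $g$ if there is a complementary flow at all. We have $\operatorname{dist}(p)=0$ exactly if $g$ exists and $D(p)=v$.

In this case decompose $g$ into paths and cycles, and drop the cycles. By optimality every path $P$ has $\tau(P)\le\theta^*$. Put $T=\lceil\theta^*\rceil-1$ and repeat the flow on $P$ exactly $T+1-\tau(P)$ times. This temporally repeated flow has value $v+(T+1-\theta^*)|g|$. If there is a surplus, it is less than $|g|$ and every path is used at least once. It can then be removed from the last repetitions. □

## 3 The Value Function and Its Optimal Potentials

The first part of the next lemma says that $\theta^*$ is stable under changes of the transmission times, whatever the capacities are. The second part is a proximity statement of a familiar kind (cf. [15]).

**Lemma 2:** *Let $\tau_e\le\tau'_e\le\tau_e+\delta$ for all arcs, and let $V'$ be the value function of $\tau'$.*

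(i) *$V(\theta-n\delta)\le V'(\theta)\le V(\theta)$ for all $\theta$.*

(ii) *Let $p$ be optimal for $\theta_p$ with respect to one of $\tau,\tau'$. For every $\theta$ there is a potential $q$, optimal for $\theta$ with respect to the other one, with $\|q-p\|\le|\theta-\theta_p|+n\delta$.*

*Proof:* (i) The right inequality is clear. The value $V(\theta-n\delta)$ is attained by a flow $g$ without cycles. Then $\sum_e g_e\le n|g|$, and inserting $g$ into the definition of $V'(\theta)$ gives the left inequality.

(ii) Denote by $D_1$ and $D_2$ the objective functions belonging to $p$ and $q$. Normalize $p_s=q_s=0$, and choose the optimal $q$ so that $z=q-p$ has minimum $\sum_i|z_i|$. Sort the distinct values of $z$. The gaps between $z_s$ and $z_{s'}$ add up to $|\theta-\theta_p|$. It suffices to show that every other gap is at most $\delta$.

Suppose a larger gap lies above both $z_s$ and $z_{s'}$, and let $X$ be the set of nodes above it. On an arc entering $X$ the reduced time of $q$ is strictly smaller than that of $p$. On an arc leaving $X$ it is strictly larger. For small $h>0$, passing to $q-h1_X$ and $p+h1_X$ moves these two numbers towards each other and keeps their sum. Convexity gives

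$$D_2(q-h1_X)+D_1(p+h1_X)\le D_2(q)+D_1(p).$$

Since $X$ contains neither terminal, $D_1(p+h1_X)\ge D_1(p)$. So $q-h1_X$ is optimal, contrary to the choice of $q$. A gap below both terminals is treated symmetrically. □

The following lemma will provide the stopping criterion.

**Lemma 3:** *Let $0\le u<w$, and let $\sigma$ be a potential with $\operatorname{dist}(\sigma)\le w/10$. Suppose that every arc satisfies $|\tau^\sigma_e|\le u$ or $|\tau^\sigma_e|\ge w$. Then*

(i) *$\operatorname{dist}(\sigma)\le|\theta^*-\theta_\sigma|+(n-1)u$;*

(ii) *$V$ is linear on each of the intervals $\theta_\sigma+[nu,w/10]$ and $\theta_\sigma-[nu,w/10]$.*

*Proof:* Let $p^*=\sigma+z$ be optimal for $\theta^*$ with $\|z\|\le w/10$.

(i) Sort the values of $z$. Shorten to $u$ every gap that exceeds $u$ and does not lie between $z_s$ and $z_{s'}$. The resulting vector $z'$ has $\|z'\|\le|\theta^*-\theta_\sigma|+(n-1)u$ and $\theta_{\sigma+z'}=\theta^*$. We check the sign rule for $p^*$ and $\sigma+z'$.

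An arc with $|\tau_e^\sigma|\ge w$ has the sign of $\tau^\sigma_e$ at both potentials. Now let $|\tau^\sigma_e|\le u$ and $\partial z'_e\ne\partial z_e$. Then $e$ crosses a shortened gap, say upwards, so $\partial z_e>\partial z'_e\ge u$. Its reduced time is negative at $p^*$ and nonpositive at $\sigma+z'$. The downward case is symmetric. Thus $\sigma+z'$ is optimal.

(ii) Let $nu<|\theta-\theta_\sigma|\le w/10$. Lemma 2(ii) with $\delta=0$ yields a potential $q$, optimal for $\theta$, with $\|q-\sigma\|\le3w/10$. Every arc which is tight at $q$ satisfies $|\partial(q-\sigma)_e|=|\tau^\sigma_e|<w$, so this number is at most $u$. Hence no undirected path of tight arcs joins $s$ and $s'$.

Let $X$ consist of the nodes joined to $s'$ by such paths. The sign rule applies to $q\pm h1_X$ for small $h$, so $V$ is linear near $\theta$. The claim follows by continuity. □

## 4 Reduction to Small Transmission Times

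### 4.1 Probing a Potential

**Definition 2:** A *box problem* is given by integers $\alpha_e$, $k$, $M$ with $|\alpha_e|\le70n$ and $|k|\le M\le33n$. It asks for an integral solution of

$$\min\ \sum_{e\in A}c_e\max\{0,\partial z_e-\alpha_e\}\quad\text{s.t.}\quad z_s=0,\quad z_{s'}=k,\quad |z_i|\le M\ \ (i\in N). \tag{2}$$

By total unimodularity, the integral and the real minimum agree. □

**Lemma 4:** *There is a procedure* PROBE$(\sigma,r)$, *for a potential $\sigma$ and $r>0$, which solves $O(1)$ box problems and needs $O(m\log n)$ further operations. It either fails or returns a potential $p$ with*

$$\|p-\sigma\|\le8r,\qquad \operatorname{dist}(p)\le r/4 .$$

*It does not fail if $\operatorname{dist}(\sigma)\le r$.*

*Proof:* Let $\delta=r/(8n)$. If $|\tau_e^\sigma|\le70n\delta$, find $\alpha_e=\lceil\tau_e^\sigma/\delta\rceil$ by binary search and put $\tau'_e=\partial\sigma_e+\delta\alpha_e$. Otherwise put $\alpha_e=\pm70n$ according to the sign of $\tau^\sigma_e$, and $\tau'_e=\tau_e$. Then $\tau\le\tau'\le\tau+\delta$. Let $D'$ and $V'$ belong to $\tau'$. On the box $|z_i|\le33n$, the objective in (2) equals $D'(\sigma+\delta z)/\delta$ up to an additive constant.

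For $t=-10,\dots,10$ put $\theta_t=\theta_\sigma+tn\delta$, and solve (2) with $k=tn$ for both $M=32n$ and $M=33n$. If the two minima differ for some $t$, the procedure fails. Otherwise the solution $z^t$ for the smaller box is a local, and hence a global, minimizer of $D'(\sigma+\delta z)$ under the two equations in (2). So $p^t=\sigma+\delta z^t$ is optimal for $\theta_t$ with respect to $\tau'$, and $V'(\theta_t)=D'(p^t)$ can be computed. Return $p^t$ for an index with

$$V'(\theta_t)\le v<V'(\theta_{t+1}), \tag{3}$$

and fail if there is none.

By Lemma 2(i), relation (3) implies $|\theta^*-\theta_t|\le n\delta$. Lemma 2(ii) then gives $\operatorname{dist}(p^t)\le2n\delta=r/4$. Moreover $\|p^t-\sigma\|\le64n\delta=8r$.

Suppose that $\operatorname{dist}(\sigma)\le r$. By Lemma 2(ii), every $\theta_t$ has a $\tau'$-optimal potential within distance

$$r+|\theta_t-\theta^*|+n\delta<4r=32n\delta$$

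of $\sigma$. So the two minima agree. Also $V'(\theta_{-10})\le V(\theta_{-10})\le v$ and $V'(\theta_{10})\ge V(\theta_9)>v$, so an index with (3) exists. □

### 4.2 Guessing a Potential by Medians

We shall maintain a shrinking set $E\subseteq A$ of arcs which may still be tight at the optimum. In this subsection arc directions are ignored when we speak of forests and components. The *rank* of a graph is the size of a maximal forest in it.

The procedure FIT computes a potential $\sigma$ from $E$. It uses the forest decomposition of Nagamochi and Ibaraki [16]. The counting argument resembles the one for edge strengths in [1].

Every arc has a *level*, initially $2^{\lceil\log_2m\rceil}$, which is kept from one call to the next. A call starts with $\sigma=0$ and with the partition of $N$ into singletons. For $K=2^{\lceil\log_2m\rceil},\dots,4,2,1$ it repeats the following *round* as long as some arc of $E$ of level $K$ joins different parts.

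1. Let $H$ be the multigraph formed by these arcs on the parts. Compute $F_1,\dots,F_K$, where $F_t$ is a maximal forest of $H-F_1-\dots-F_{t-1}$.
2. Choose a root part in each component $Y$ of $F_K$. Every $F_t$ has a tree containing all parts of $Y$. There is a unique way to shift $\sigma$ by constants on the parts of this tree which leaves the root unchanged and makes the tree arcs tight. Thus each part of $Y$ receives $K$ proposed shifts. After computing all proposals, shift every part by the lower median of its proposals, and merge each $Y$ into one part.
3. Let $H'$ be the multigraph of the arcs of level $K$ between the new parts. If $\operatorname{rank}H'>\frac12\operatorname{rank}H$, give all arcs of $H'$ the level $K/2$.

All arcs of $H'$ lie in $F_1\cup\dots\cup F_{K-1}$. In particular $H'$ has no arcs for $K=1$, and the final parts are the components of $(N,E)$.

Each round either halves the rank or finishes its level. So a call has at most $R=(\lceil\log_2m\rceil+1)(\lceil\log_2n\rceil+1)$ rounds. A round takes $O(m)$ time, by [16] and because $K|F_K|\le m$. Put $B:=(3n)^R$, so that $\log B=O(\log^3n)$.

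**Definition 3:** A call with result $\sigma$ is *refuted* if there are a potential $q$ and a number $\xi\ge0$ such that

- all arcs of $E$ with $|\tau^q_e|>\xi$ are removed from $E$ before any further call, and
- $\sigma-q$ varies by more than $B\xi$ on some component of the graph $(N,E)$ of this call. □

**Lemma 5:** *In any sequence of calls on a shrinking set $E$, only $O(n\log n)$ calls are refuted.*

*Proof:* We first show that at most $4Kn$ arcs ever have level $K$. The graph of the arcs of $E$ of level at least $K$ only loses arcs. During a round at level $K$, each part is connected within itself in this graph, and all arcs of higher level lie inside parts. Lowering the levels in Step 3 therefore raises its number of components by $\operatorname{rank}H'$. The number of arcs lowered is at most $K\operatorname{rank}H\le2K\operatorname{rank}H'$. So at most $2Kn$ arcs ever pass from level $K$ to level $K/2$. This proves the assertion, which is trivial for the top level.

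Consider a refuted call, and say that an arc is *bad* if $|\tau_e^q|>\xi$. Suppose that in every round fewer than $K/2$ of the forests contain a bad arc. Let $\Delta$ bound the variation of $\sigma-q$ on each part before a round. With the shifts proposed by a forest without bad arcs, $\sigma-q$ differs on $Y$ by at most $n(\Delta+\xi)$ from its value at a fixed node of the root. More than half of the forests have this property, so the medians have it too. After the round the variation is thus at most $2n(\Delta+\xi)$. Starting from $\Delta=0$, we end with a variation of at most $B\xi$, a contradiction.

Hence for some $K$ the call is followed by the removal of at least $K/2$ arcs which have had level $K$. This can happen at most $8n$ times for each $K$. □

### 4.3 The Search Algorithm

Let $j$ be the least integer with $4^j\ge10^6nB$. Suppose that PROBE$(\sigma,r)$ succeeds. We may then probe its result with radius $r/4$, and so on, $j$ times in all. This procedure REFINE$(\sigma,r)$ returns a pair $(p',\rho')$ with

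$$\|p'-\sigma\|\le11r,\qquad\operatorname{dist}(p')\le\rho':=4^{-j}r\le\frac{r}{10^6nB}. \tag{4}$$

The search maintains $p$, $\rho$ and $E$ such that

$$\operatorname{dist}(p)\le\rho,\qquad|\tau^p_e|>1000\rho\quad\text{for all }e\notin E. \tag{5}$$

Initially $p=0$, $E=A$ and $\rho=v+\sum_e\tau_e\ge\theta^*$. Then (5) follows from Lemma 2(ii), since $p=0$ is optimal for $\theta=0$. A *phase* consists of the following steps.

1. Remove from $E$ all arcs with $|\tau^p_e|>1000\rho$. If $s$ and $s'$ lie in different components of $(N,E)$, stop and return the interval $[\theta_p-\rho,\theta_p+\rho]$.
2. Compute $\sigma$ by FIT. In every component choose a node $o$, and shift $\sigma$ on that component so that $\sigma_o=p_o$.
3. If $\|\sigma-p\|>30\rho$, replace $(p,\rho)$ by REFINE$(p,\rho)$ and end the phase.
4. Otherwise PROBE$(\sigma,31\rho)$ succeeds. Sort $0$, $31\rho$ and the numbers $3n|\tau^\sigma_e|$, $e\in A$, lying between them. By binary search find neighbours $r_0<r_1$ in this list such that PROBE$(\sigma,r_1)$ succeeds, while $r_0=0$ or PROBE$(\sigma,r_0)$ fails. (No monotonicity is needed for this.) Put $u=r_0/(3n)$ and $w=r_1/(3n)$.
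5. If PROBE$(\sigma,w/100)$ succeeds, stop and return the two intervals $\theta_\sigma\pm[nu,w/10]$. Otherwise replace $(p,\rho)$ by REFINE$(\sigma,r_1)$.

**Lemma 6:** *The search stops after $O(n\log n)$ phases. The function $V$ is linear on each returned interval, and one of these intervals contains $\theta^*$.*

*Proof:* By (4), a new pair $(p',\rho')$ satisfies $\|p'-p\|\le(11\cdot31+30)\rho=371\rho$ and $\rho'\le\rho/2$. So (5) is preserved.

*The output.* Suppose that we stop in Step 1. Let $X$ be the component of $s'$, and let $p^*$ be optimal for $\theta^*$ with $\|p^*-p\|\le\rho$. The sign rule applies to $p^*+h1_X$ for $|h|\le2\rho$. Since $|\theta^*-\theta_p|\le\rho$, the claim follows.

If we stop in Step 5, then $\operatorname{dist}(\sigma)\le8w/100+w/400\le w/10$. Lemma 3 applies and gives linearity. If $u>0$, the failed probe shows $\operatorname{dist}(\sigma)>3nu$, and Lemma 3(i) yields $|\theta^*-\theta_\sigma|>nu$. In every case $nu\le|\theta^*-\theta_\sigma|\le w/10$.

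*The number of phases.* By Lemma 5 it suffices to show that the call of FIT in each phase which does not stop is refuted by $p'$ and $\xi=1000\rho'$. The required removals take place in the next Step 1. So assume that

$$|(\sigma-p')_i-(\sigma-p')_o|\le1000B\rho' \tag{6}$$

for every node $i$, where $o$ is the node chosen in its component.

If the phase ends in Step 3, then $\|p'-p\|\le11\rho$ and $1000B\rho'\le\rho$. Since $\sigma_o=p_o$, we get $|\sigma_i-p_i|\le12\rho$ for all $i$. This contradicts $\|\sigma-p\|>30\rho$.

If it ends in Step 5, let $p^*$ be optimal for $\theta^*$ with $\|p^*-p'\|\le\rho'$. Define $q$ by adding $p_o-p'_o$ to $p^*$ on the component of $o$. This changes neither the reduced times on $E$ nor the difference between $s$ and $s'$. Both $p^*$ and $q$ lie within $743\rho$ of $p$, so by (5) their reduced times have equal signs outside $E$. Hence $q$ is optimal for $\theta^*$. But (4) and (6) give

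$$\|q-\sigma\|\le\rho'+2000B\rho'<\frac{r_1}{300n}=\frac w{100}.$$

So the probe in Step 5 could not have failed. □

**Theorem 1:** *A potential $p$ with $\operatorname{dist}(p)=0$ can be found deterministically by solving $O(n\log^4n)$ box problems and performing $O(nm\log^5n)$ further operations. All numbers have polynomial encoding length.*

*Proof:* A phase uses $O(\log^3n)$ probes, so one search stays within these bounds.

The same search finds an optimal potential for any *prescribed* number $\hat\theta>0$. Let $\hat\theta$ take the place of $\theta^*$, start with $\rho=\hat\theta$, and replace the test (3) by $\theta_t\le\hat\theta<\theta_{t+1}$. Add an arc $(s,s')$ with capacity zero and transmission time $\hat\theta$. The proofs of Lemmas 2–6 remain valid.

The new arc has reduced time $\hat\theta-\theta_p$, of absolute value at most $\rho$. It is never removed, so the search stops in Step 5. There $|\hat\theta-\theta_\sigma|<w$. As this number is the absolute reduced time of an arc, it is at most $u$. Lemma 3(i) gives $\operatorname{dist}(\sigma)\le nu$, which excludes a failure at $r_0=3nu>0$. Thus $u=0$, and $\sigma$ is optimal for $\hat\theta$.

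Now run the original search, and evaluate $V$ in this way at the at most four endpoints which it returns. (Recall that $V(\theta)=0$ for $\theta\le0$.) Linear interpolation on an interval whose end values enclose $v$ gives $\theta^*$. A last run with $\hat\theta=\theta^*$ gives $p$.

Within a component, the differences of $\sigma$ are integer combinations of transmission times, with coefficients of polylogarithmic length. A phase multiplies the common denominator of the current numbers by at most $4^jn^{O(1)}$, and the radii decrease geometrically. The encoding lengths therefore remain polynomial. □

## 5 Solving the Box Problems

For each arc $e=(i,j)$ introduce a variable $z_e$ with $z_e\ge z_j$, $z_e\ge z_i+\alpha_e$ and $z_e\le z_s+103n$. Write the constraints of (2) as bounds on $z_i-z_s$, and minimize $\sum_e c_e(z_e-z_i)$. The box problem then takes the form

$$\max\ b^\top z\quad\text{s.t.}\quad\partial z_e\le a_e\quad(e\in A'). \tag{7}$$

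Here $G'=(U,A')$ is strongly connected and has $\mu=\Theta(m)$ arcs. The $a_e$ are integers of absolute value $O(n)$, the system is feasible, and $\sum_i b_i=0$. The entries of $b$ may be arbitrarily large. For the analysis we fix an integral optimal solution $z^*$.

### 5.1 Tools

We use three deterministic results for graphs with $O(\mu)$ edges and fixed-point data of $O(\log\mu)$ bits. They hold for some $\Gamma=\mu^{o(1)}$, which we take to be a power of two with $\Gamma\ge8$. Edges may be traversed in both directions. Reversing an edge keeps its *length* $\ell_e>0$ and negates its *gradient* $\gamma_e$.

**(A)** (Chen et al. [6, Section 3]) Under edge insertions and deletions one can maintain a closed walk $C$ with $\gamma(C)/\ell(C)\le r^*/\Gamma$, where $r^*\le0$ is the minimum ratio of a cycle. The walk consists of at most $\Gamma$ single edges and paths of an explicitly maintained forest, whose edges are copies of edges of the graph. A sequence of $t$ updates takes $(\mu+t)\Gamma$ time.

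**(B)** (Kyng, Meierhans and Probst Gutenberg [12, Theorems 1.1 and 4.12]) Under insertions and deletions of edges and terminals one can maintain a graph $H$ of size at most $(|W|+1)\Gamma$ on a subset of the nodes containing the terminal set $W$. Every edge of $H$ is at least as long as the true distance between its ends. Distances between terminals in $H$ are at most $\Gamma$ times the true ones. Each update takes at most $\Gamma$ time in the worst case and reports the changes of $H$.

(The degree bound in [12, Theorem 4.12] is removed as usual, by replacing nodes with paths of negligible length. Copies of a node are identified in $H$.)

**(C)** (van den Brand et al. [4]) A minimum cost flow in a graph of size $k\le\mu^{1+o(1)}$ with such data can be found in $k\mu^{o(1)}$ time.

We store the forest of (A) in dynamic trees [21]. In $\mu^{o(1)}$ time we can then sum edge weights along $C$, or draw an edge of $C$ with probability proportional to its length.

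### 5.2 The Algorithm

Let $S$ be the least power of two with $S\ge8\mu(1+\max_e|a_e|)$, and put

$$J=1+\Big\lceil\sqrt{\log\mu/\log\Gamma}\,\Big\rceil,\quad\omega_k=(8\Gamma)^{-k},\quad\kappa=\frac{\omega_J}{128\Gamma^2},\quad\eta=\frac{\kappa}{16\Gamma},\quad\varepsilon=S^{-12}.$$

Then $J\to\infty$ and $1/\eta=\mu^{o(1)}$. One more parameter $Q=\mu^{o(1)}$, $Q\ge2$, is chosen in the proof of Theorem 2.

**Arc variables.** Every arc carries a number $x_e>0$, initially $1/S$. Define

$$\varphi(x)=\varepsilon x-\ln(\varepsilon x)+\frac1{Sx},\qquad y(x)=\frac1x+\frac1{Sx^2},$$

so that $\varphi'=\varepsilon-y$. The length $\ell_e$ is the power of two with $\ell_e\le y(x_e)<2\ell_e$. The gradient $\gamma_e$ is $a_e+\varepsilon-y(x_e)$, rounded to a multiple of $\eta\ell_e$.

An *elementary step* along $e$ changes $x_e$ by $\pm\eta/\ell_e$, according to the direction of traversal. We never augment along a whole walk, but only make an elementary step on a sampled edge, an idea also used in [3]. The vector $x$ is not required to satisfy conservation constraints.

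**Random routing.** Suppose that nodes $i\ne j$ have distance at most $d$ with respect to $\ell$. Let $\chi\ge1$ be a polynomial bound on all $|\gamma_e|/\ell_e$. Insert into (A) a temporary edge $(j,i)$ of length $d$ and gradient $-8\Gamma\chi d$. Together with a shortest path it forms a cycle of ratio at most $-2\Gamma\chi$. If the returned walk $C$ uses the temporary edge $t$ times, counted with sign, then

$$-8\Gamma\chi dt-\chi\ell(C)\le\gamma(C)\le-2\chi\ell(C).$$

Hence $\ell(C)\le8\Gamma dt$. With probability $\ell(C)/(8\Gamma dt)$, draw an edge of $C$ proportionally to length and make an elementary step along it, unless it is the temporary edge. Finally delete the temporary edge.

This makes at most one elementary step. The expected change of $x$ is a signed flow of value $\eta/(8\Gamma d)$ from $i$ to $j$. For $i=j$ we do nothing.

**Stages.** The nodes are partitioned into *classes*, initially singletons. To *fix* an arc $e$ between two classes means to merge them and to add the reverse arc, with cost $-a_e$ and variable $1/S$. Let $\hat b$ place the total $b(X)$ of each class $X$ on one of its nodes.

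If $\hat b=0$ at the beginning of a stage, we return any integral solution of the enlarged system of inequalities. It is found by one shortest path computation with small integer lengths, in almost linear expected time [2].

Otherwise we replace the scale $\lambda$, initially $0$, by $\max\{2\lambda,1/\|\hat b\|_\infty\}$. We round the entries of $\lambda\hat b$ towards zero to multiples of $S^{-3}$, and adjust one entry to make their sum zero. The result is the *demand* $\beta$ of the stage. It satisfies

$$\|\beta-\lambda\hat b\|_1\le2S^{-2}. \tag{8}$$

With a heap of the numbers $|b(X)|$ and binary search, this costs $O(\log\mu)$ operations per nonzero entry.

Let $\Lambda$ denote the current minimum of $\sum_e\ell_e|f_e|$ over all signed flows $f$ with net inflow $\beta$. It is used only in the analysis.

**Layers.** We keep $J$ copies $H_1,\dots,H_J$ of structure (B). Layer $k$ has a signed flow $f_k$ on $H_k$, of total length $L_k$, and a list $W_k$ of nodes. Let $\beta_k$ be $\beta$ minus the net inflow of $f_1+\dots+f_{k-1}$.

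- At the beginning of a stage all $f_k$ are zero, and every list is the support of $\beta$.
- If a change of $G'$ or of its lengths deletes an edge of some $H_k$, the flow on that edge is dropped. Its ends are appended to all lists.
- REBUILD$(k)$ discards $f_k$, makes $W_k$ the terminal set of $H_k$, and computes by (C) a shortest flow $f_k$ in $H_k$ with net inflow $\beta_k$. For all $k'>k$ it sets $f_{k'}=0$ and empties $W_{k'}$.

Thus $W_k$ contains the support of $\beta_k$, we have $W_{k+1}\subseteq W_k$, and $L_k=0$ whenever $W_k$ is empty. The demand $\beta_k$ can be routed in $G'$ with length at most $\Lambda+\sum_{k'<k}L_{k'}$, along paths between nodes of $W_k$. So immediately after REBUILD$(k)$,

$$L_k\le\Gamma\Big(\Lambda+\sum_{k'<k}L_{k'}\Big). \tag{9}$$

**Iterations.** A stage repeats the following iteration.

1. While the walk of (A) has $\gamma(C)\le-(\kappa/\Gamma)\ell(C)$, draw one of its edges proportionally to length and make an elementary step along it.
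2. Call REBUILD$(J)$. Now $f_1+\dots+f_J$ has net inflow $\beta$. Put $L=\sum_kL_k$.
3. Choose one of the following actions with probability proportional to its weight.
   - PUSH, of weight $8\Gamma L/\eta$. Choose an edge $h$ of the layers with probability $|f_h|d_h/L$, where $f_h$ is its flow and $d_h$ its length. Apply random routing with $d=d_h$ to its ends, in the direction of its flow.
   - REBUILD$(k)$, of weight $Q^k$, for each $k<J$ with $W_k\ne\emptyset$.
   - END, of weight $1$. As long as an arc with $x_e>S^4$ joins different classes, fix it. Then begin a new stage.

### 5.3 Analysis of the Algorithm

Summing over all present arcs, put

$$\Phi=\sum_e\big((a_e-\partial z^*_e)x_e+\varphi(x_e)\big),\qquad\Psi=\Phi+\sum_{k<J}\frac{\omega_kL_k}{Q^k}+\eta^2\nu+\frac{\Sigma}{4}+Z.$$

Here $\nu$ counts the elementary steps made in Step 1 and the PUSH actions so far. The number $\Sigma$ is the sum of the values which $\Lambda$ had when END was chosen. The reserve $Z$ starts at a sufficiently large constant times $\mu\log S$. It is decreased by $1$ at every END and by $\varphi(1/S)=O(\log S)$ for every added arc. Initially $\Psi=\Psi_0=O(\mu\log S)$. We call the run *regular* as long as $\Psi$ has not exceeded $S^4/4$.

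**Lemma 7:** *While the run is regular, the following statements hold.*

(i) *$S^{-5}\le x_e\le S^{16}$ for all arcs.*

(ii) *Every fixed arc satisfies $\partial z^*_e=a_e$.*

(iii) *$\lambda\|\hat b\|_\infty\le5S^8$ and $\|\beta\|_1\le S^{10}$.*

(iv) *The number of stages and the total size of the supports of their demands are $O(\mu\log S)$.*

*All terms of $\Psi$ are nonnegative, also immediately after the step which ends regularity.*

*Proof:* We use induction over the run. Nonnegativity follows from (ii), (iv) and the choice of $Z$. It gives $\Phi\le S^4/4$ and $\Sigma\le S^4$. Since $\varphi(x)\ge\varepsilon x/2+1/(Sx)$, we obtain (i). If $x_e>S^4$, then the nonnegative integer $a_e-\partial z^*_e$ must vanish. So every END chosen during a regular run preserves (ii).

Let $X$ be a class after an END which preserves regularity. All arcs across its boundary have $x_e\le S^4$, and hence $\ell_e\ge1/(2S^4)$. So the old demand satisfies $|\beta(X)|\le2S^4\Lambda\le2S^8$. Together with (8) and the rule for $\lambda$, this gives (iii).

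Fewer than $2|U|$ classes ever exist. Since $\lambda$ at least doubles, a class satisfies $S^{-3}\le\lambda|b(X)|\le5S^8$ in only $O(\log S)$ stages. Every stage has such a class, and (iv) follows. □

The next lemma shows that routing the demand decreases $\Phi$ in proportion to the length of a shortest routing.

**Lemma 8:** *After Step 1 of a regular run there is a vector $z$ with $|\gamma_e-\partial z_e|\le\kappa\ell_e$ for all arcs and*

$$\beta^\top(z-z^*)\le1-\Lambda/2 .$$

*Proof:* By (A), no cycle has ratio below $-\kappa$. So the costs $\kappa\ell_e\pm\gamma_e$ for the two directions of $e$ admit no negative cycle. Shortest path distances give a vector $z$ with the first property. It satisfies

$$a_e+\varepsilon-\partial z_e\ge y(x_e)-(\kappa+\eta)\ell_e\ge\ell_e/2.$$

By duality there is a vector $\pi$ with $|\partial\pi_e|\le\ell_e$ and $\beta^\top\pi=\Lambda$. Then $z'=z+\pi/2$ satisfies $\partial z'_e\le a_e+\varepsilon$ on all present arcs.

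Let $a(i,j)$ be the least cost of a directed path from $i$ to $j$. It is well defined because $z^*$ is feasible for the enlarged system. The vector $z''_j=\min_i(z'_i+a(i,j))$ is feasible too, and $0\le z'_j-z''_j\le\mu\varepsilon$.

Both $z''$ and $z^*$ satisfy the fixed inequalities with equality, so $z''-z^*$ is constant on classes. Therefore $\hat b^\top(z''-z^*)=b^\top(z''-z^*)\le0$. Also $\|z''-z^*\|\le S$ by strong connectivity. Now (8) and Lemma 7(iii) yield

$$\beta^\top(z'-z^*)\le S^{10}\mu\varepsilon+2S^{-2}S\le1.$$

This is the claim. □

**Lemma 9:** *The process $\Psi$, stopped when regularity ends, is a nonnegative supermartingale.*

*Proof:* An elementary step changes $x_e$ by at most $2\eta x_e$. During the step $y(x_e)$ thus varies by at most $10\eta\ell_e$. Allowing for the rounding of $\gamma_e$, we get

$$\Delta\Phi\le(\gamma_e-\partial z^*_e)\Delta x_e+11\eta^2. \tag{10}$$

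Such a step does not increase any $L_k$.

In Step 1 the terms $\partial z_e^*$ cancel around $C$. The expected value of (10) is at most $-\eta\kappa/\Gamma+11\eta^2=-5\eta^2$, which pays for the increase of $\nu$. Step 2 does not change $\Psi$.

For Step 3 we multiply the expected change of $\Psi$ under each action by the weight of that action, and show that the sum is nonpositive.

Under PUSH, the expected change of $x$ has net inflow $\eta\beta/(8\Gamma L)$. With $z$ from Lemma 8, inequality (10) gives

$$\Delta\Phi+\eta^2\le\partial(z-z^*)_e\,\Delta x_e+2\kappa\eta,$$

and this also holds if no elementary step is made. Hence PUSH contributes at most

$$1-\Lambda/2+16\Gamma\kappa L.$$

By (9), REBUILD$(k)$ contributes at most $\omega_k\big(\Gamma\Lambda+\Gamma\sum_{k'<k}L_{k'}-L_k\big)$. If this action is unavailable, then $L_k=0$ and the expression still bounds its zero contribution. Since $\Gamma\sum_{k>k'}\omega_k\le\omega_{k'}/7$, these actions together contribute at most

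$$\frac\Lambda7-\frac67\sum_{k<J}\omega_kL_k .$$

Under END the reserve pays for the added arcs, by Lemma 7(ii). The contribution is at most $\Lambda/4-1$.

Put $Y=\Lambda+\sum_{k<J}L_k$. By (9) for $k=J$ we have $L\le2\Gamma Y$. Since $\omega_J\le1/8$, the total is at most

$$-\frac3{28}\Lambda-\frac67\sum_{k<J}\omega_kL_k+32\Gamma^2\kappa Y\le-\frac67\omega_JY+\frac14\omega_JY\le0.\qquad\square$$

**Theorem 2:** *There is a randomized algorithm for the box problem which needs $m^{1+o(1)}$ operations in expectation, independently of the capacities, and returns an optimal solution with probability $1-m^{-3+o(1)}$.*

*Proof:* By Lemma 9 and the maximal inequality for nonnegative supermartingales, regularity ever ends with probability at most $4\Psi_0/S^4\le\mu^{-3+o(1)}$. If a regular run terminates, its output differs from $z^*$ by a constant on each class. As $\hat b=0$, the output is optimal.

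We bound the expected work during the regular part of the run. Lemma 9 gives $\mathbb E\nu\le\Psi_0/\eta^2=\mu^{1+o(1)}$. This bounds the work in (A) and the work for length changes in (B). Each elementary step or added arc appends $O(J\Gamma)$ entries to each list. With Lemma 7(iv), the expected total number of list entries is therefore $\mu^{1+o(1)}$.

By Lemma 7, $\Lambda$ has a polynomial upper bound. By (9), $L$ is at most $(1+\Gamma)^J$ times this bound. So the weight of PUSH is polynomially bounded. Choose an integer $Q=\mu^{O(1/J)}$, $Q\ge2$, such that $Q^{J-1}$ exceeds this bound on the weight.

REBUILD$(k)$ costs $(|W_k|+1)\mu^{o(1)}$ operations, including the later removal of its terminals. Suppose that $W_k$ is nonempty. Then an action of weight $Q^{k-1}$ which clears its present entries is available, namely END for $k=1$ and REBUILD$(k-1)$ otherwise.

- For $k<J$, an entry of $W_k$ therefore takes part in at most $Q$ calls of REBUILD$(k)$ in expectation.
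- For $k=J$, the clearing action has probability at least $1/3$. An entry of $W_J$ thus survives $O(1)$ iterations in expectation.

Every iteration ends with PUSH, with END, or with the rebuilding of a layer whose list is nonempty. The expected number of iterations and the expected work are consequently $\mu^{1+o(1)}$.

By Lemma 7, and since all step sizes are powers of two, the data given to (A)–(C) have $O(\log\mu)$ bits. The only long numbers are $\lambda$, the sums $b(X)$ and their products. Here $\lambda$ is a power of two divided by some $|b(X)|$, so these numbers have polynomial encoding length.

Finally, abort the run if one of the bounds (i), (iii), (iv) of Lemma 7 is violated, or after $\mu^4$ operations. Irregular runs then add only $\mu^{1+o(1)}$ to the expected work. By Markov's inequality, a regular run reaches the time limit with probability at most $\mu^{-3+o(1)}$. □

## 6 The Strongly Polynomial Algorithms

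**Theorem 3:** *Consider the quickest flow problem with one source, one sink, integer capacities and nonnegative integer transmission times. The time $T(v)$ and a quickest flow, represented by at most $m$ paths, can be computed*

(i) *by a randomized strongly polynomial algorithm which is always correct and needs $nm^{1+o(1)}$ operations in expectation;*

(ii) *by a deterministic strongly polynomial algorithm with $O(n^2m\log^6n)$ operations.*

*Proof:* (ii) Replace each constraint $z_j-z_i\le a$ of a box problem by an arc $(i,j)$ with cost $a$, whose capacity exceeds the objective value of some feasible point. The box problem becomes the dual of a minimum cost circulation problem with $n$ nodes, $O(m)$ arcs and integer costs of absolute value $O(n)$. The algorithm of Goldberg and Tarjan [10] solves such a problem with $O(nm\log^2n)$ operations for arbitrary capacities. Integral optimal potentials follow from a shortest path computation. Now apply Theorem 1 and Lemma 1.

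(i) For bounded $m$ use (ii). Otherwise run the algorithm of Theorem 1 with the subroutine of Theorem 2. Abandon the attempt if a step cannot be carried out, or if the bounds of Theorem 1 on the number of calls and further operations are exceeded. Check the result by Lemma 1, and start again unless it passes.

An attempt takes $nm^{1+o(1)}$ operations in expectation. All its $O(n\log^4n)$ calls are answered correctly with probability $1-o(1)$, so the expected number of attempts is bounded. The check guarantees that the answer is exact. □

## 7 Summary and Concluding Remarks

We have reduced the quickest flow problem to $O(n\log^4n)$ static problems with small transmission times, without using Megiddo's parametric search. This lowers the strongly polynomial bound from $O(nm^2\log^2n)$ to $nm^{1+o(1)}$ in expectation, and gives a deterministic bound of $O(n^2m\log^6n)$. The results are theoretical. We have not implemented the algorithms, and the data structures of Section 5 carry a large overhead. Three questions remain.

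(1) Can the bound $nm^{1+o(1)}$ for the *(QFP)* be reached deterministically? Randomization enters only through Theorem 2.

(2) Can the number of box problems be made sublinear in $n$?

(3) Does the method extend to quickest transshipments with several sources and sinks? There the time horizon is determined by a family of value functions, one for each subset of the terminals.
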